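# EXPONENTIAL DECOUPLING IN CONVEX MULTISTAGE OPTIMIZATION WITH GAUSSIAN RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multistage linear program, the influence of distant stages on each other need not decay at all. We show that independent Gaussian perturbations of the right-hand sides of the dynamics, with variance $\sigma^2$ in every state coordinate, produce exponential decay for convex costs that need not be smooth or strictly convex. When the perturbations are known in advance, the mean interaction between the initial and terminal conditions, taken over instances with bounded marginal values and with optimal states of root-mean-square size at most $S$, decays with an explicit exponent. This exponent is asymptotic to $\sigma^2/8S^2$ for small $\sigma$ and is the best possible for every $S$ and $\sigma$. When the perturbations are revealed stage by stage, the planned states lie in a ball of radius $R\ge\sigma$, and the costs linking the stages are Lipschitz, the exponent has the optimal order $\sigma^2/R^2$ in every dimension. For such bounded Lipschitz models we derive logarithmic forecast horizons. With known perturbations we also obtain a two-round parallel decomposition and, if linear cost terms are perturbed too, an error bound for quadratic regularization that is independent of the horizon.

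## 1. Introduction.

The length of the horizon is often what makes a multistage problem large. Practitioners respond by truncating the horizon, or by cutting it into pieces that are solved separately. Both devices rest on the expectation that stages far apart in time have little to do with each other.

In the extended linear-quadratic framework of Rockafellar [1] and Rockafellar and Wets [2], the best computational properties belong to the strictly quadratic case. Other problems are approached in [1] through proximal regularization, with a convergence constant that is not estimated in terms of the horizon, and the possibility of parallel decomposition in time is raised at the end. Later work on decoupling has likewise depended on curvature. Exponential turnpike theorems are surveyed by Trélat and Zuazua [3]. Na and Anitescu [4] and Shin, Anitescu and Zavala [5] prove exponential decay of sensitivity under uniform second-order sufficiency and constraint regularity, and Lin et al. [6] convert such estimates into guarantees for rolling horizons. For linear programs no general result of this kind is possible, as a one-dimensional inventory model shows.

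Randomness is known to help in some circumstances. In stochastic control, overlap of the transition laws yields geometric convergence [7], but for Gaussian noise of size $\sigma$ in a region of radius $R$ this guarantees only an exponent of about $\exp(-R^2/2\sigma^2)$. Conforti [8] obtains exponential turnpike estimates for controlled diffusions under contractivity conditions on the drift. For random data known in advance, the closest results we know are those of E, Khanin, Mazel and Sinai [9] and Iturriaga, Khanin and Zhang [10]. They concern random potentials on a torus with a quadratic kinetic energy, and the exponent is not explicit.

Our purpose is to show that random right-hand sides can replace curvature. The costs and matrices are left alone, so a sparse linear program remains a sparse linear program. Provided that states and marginal values are suitably bounded, interactions decay on the time scale that a random walk needs to cross the region occupied by the states. We prove this for the deterministic problem with perturbed data, in the spirit of smoothed analysis [11], and for the stochastic problem with nonanticipative decisions.

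The two cases require different proofs. In the first we approximate by linear programs and exploit the fact that rescaling the stages of an optimal solution preserves its support, and therefore its optimality for a new right-hand side. Comparing two opposite deformations of a measure is an idea from statistical mechanics (Pfister [12]), and a related fluctuation argument was used for random band matrices by Schenker [13]. In the second case we combine the monotonicity underlying convex turnpike theory [14] with the reflection coupling of Lindvall and Rogers [15].

## 2. Problem Models.

Let $f_t$ be closed proper convex functions on $\mathbb R^{n_{t-1}}\times\mathbb R^{n_t}$, and let $g$ be finite and convex. For given $x_0$, the problem is

$$(\mathcal P)\qquad \text{minimize }\ \sum\nolimits_{t=1}^T f_t(x_{t-1},z_t)+g(x_T)\ \text{ subject to }\ x_t=z_t+b_t,\quad t=1,\dots,T.$$

We call $z_t$ the *planned state*. Throughout, the vectors $b_t$ are independent with law $N(0,\sigma^2I)$, where $\sigma>0$, and $|\cdot|$ is the Euclidean norm. Except in §5, all the $b_t$ are known when the minimization is performed.

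The stages of the model in [1] take this form with

$$f_t(x,z)=\inf\{p_t\cdot u+\tfrac12u\cdot P_tu+\rho_{V_tQ_t}(q_t-C_tx-D_tu)-c_t\cdot x\mid u\in U_t,\ A_tx+B_tu=z\}.$$

This function is piecewise linear-quadratic, hence closed, whenever it is proper. Nonzero means of the $b_t$ can be absorbed in $f_t$, and the states can be measured from any fixed reference trajectory.

The estimate in §3 applies to $(\mathcal P)$ in this generality. For the later sections we use a model in which its hypotheses are easy to verify. Let $\mathbb B$ be the ball $|z|\le R$ in $\mathbb R^n$, and let $\mathcal C$ be the class of closed proper convex functions with effective domain in $\mathbb B$. The assumption is:

**(A)** *All $n_t=n$, and $f_t(x,z)=\varphi_t(x,z)+\psi_t(z)$, where $\psi_t\in\mathcal C$ and $\varphi_t$ is finite, convex and $M$-Lipschitz in each argument.*

In the model of [1], this holds when the data and the sets $U_t,V_t$ are uniformly bounded, the planned states are confined to $\mathbb B$, and departures from the dynamics are allowed at a linear penalty. Under (A) we let the initial planned state be chosen at a cost $\psi_0\in\mathcal C$, and we regard any terminal cost as part of the last stage. The objective becomes

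$$F(z_0,\dots,z_T):=\psi_0(z_0)+\sum\nolimits_{t=1}^T f_t(z_{t-1}+b_{t-1},z_t).\tag{1}$$

A useful example is the inventory model

$$n=1,\qquad \varphi_t(x,z)=M|z-x|,\qquad \psi_t=\text{indicator of }[-R,R].\tag{2}$$

Without perturbations, the least cost of passing from $z$ to $z'$ is $M|z-z'|$, however many stages intervene. The two ends never decouple.

## 3. The Basic Estimate.

We attach one parameter to each end of $(\mathcal P)$. Take $n_0=1$, so that $f_1$ describes a convex family of initial conditions, and let $g_0,g_1$ be finite convex functions. Write $\Phi_b(\alpha,\theta)$ for the optimal value when

$$x_0=\alpha,\qquad g=(1-\theta)g_0+\theta g_1.$$

This is convex in $\alpha$ and concave in $\theta$. The *interaction* between the ends is

$$\langle\Phi_b\rangle:=\Phi_b(1,1)-\Phi_b(1,0)-\Phi_b(0,1)+\Phi_b(0,0).$$

It measures how much the terminal cost affects the comparison of two initial conditions. The mean-square size of a trajectory is

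$$N:=\frac1{2T}\sum\nolimits_{t=1}^T\big(|x_t|^2+|z_t|^2\big).$$

The decay exponent will be given by

$$\kappa(r):=\max_{\varepsilon\ge0}\{\tfrac12\varepsilon-r(\cosh\varepsilon-1)\},\tag{3}$$

where the maximum is attained at $\sinh\varepsilon=1/(2r)$. One has $\kappa(r)\sim1/(8r)$ as $r\to\infty$. The choice $\varepsilon=1/(2r)$ shows that $\kappa(r)\ge1/(9r)$ for $r\ge1$.

**THEOREM 1.** *Let $S>0$, and let $I_1,I_2$ be compact intervals, of lengths $|I_1|,|I_2|$. Let $\Omega$ be a Borel set of vectors $b=(b_1,\dots,b_T)$, each having the following properties on the square $0\le\alpha,\theta\le1$:*

*(a) The optimal value is finite and attained, and every optimal trajectory has $N\le S^2$.*

*(b) The difference quotients of $\Phi_b$ in $\alpha$ lie in $I_1$, and those in $\theta$ lie in $I_2$.*

*Then*

$$\mathbb E\big[\,|\langle\Phi_b\rangle|\,1_\Omega\big]\le\sqrt{|I_1|\,|I_2|}\;e^{-\kappa(S^2/\sigma^2)\,T}.\tag{4}$$

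**Proof.** In Steps 1–4 we assume that $f_t,g_0,g_1$ are finite and polyhedral. We prove (4) in that case with the unit square replaced, in both the hypotheses and the interaction, by any closed subsquare $Q$.

*Step 1: supports.* Introduce epigraph variables, slacks, and positive and negative parts. The problem becomes a linear program in $w=(w_1,\dots,w_{T+1})\ge0$, with one block for each stage and one for the terminal cost. Its constraints are

$$E_tw_t=e_t\quad(t\le T+1),\qquad X_tw_{t+1}-Z_tw_t=b_t\quad(t\le T),\tag{5}$$

where $x_t=X_tw_{t+1}$ and $z_t=Z_tw_t$. Only $e_1$ depends on $\alpha$, and it does so affinely. The cost vector is $a(\theta)=a+\theta a'$, with $a'$ supported in block $T+1$. Let $H$ be the matrix of (5).

Call $w\ge0$ *selected* for $\theta$ if it lexicographically minimizes $(a(\theta)\cdot w',w')$ over all $w'\ge0$ with $Hw'=Hw$. A program with finite value has exactly one selected solution. A vector $w\ge0$ with support $J$ is selected if and only if there is no $d$ such that

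$$Hd=0,\qquad d_j\ge0\ \text{ for }j\notin J,\qquad (a(\theta)\cdot d,\,d)\ \text{ is lexicographically negative}.$$

This condition involves $w$ only through $J$. It holds for $\theta$ in an interval $\Theta_J\subset[0,1]$, because each $d$ imposes a convex condition on $\theta$. If $\Theta_J\neq\emptyset$, the columns of $H$ indexed by $J$ are independent, as one sees by considering $\pm d$.

Let $\mathcal S_J$ consist of the pairs $(\alpha,w)$ such that $\alpha\in\mathbb R$, $w\ge0$ has support exactly $J$, and $E_tw_t=e_t$ for all $t$. This is a relatively open convex set. Let $\mathcal S$ be the disjoint union of the sets $\mathcal S_J\times\Theta_J$.

*Step 2: rescaling.* For $\varepsilon\in\mathbb R$ and a point of $\mathcal S$, put

$$w_t^\varepsilon:=e^{-(t-1)\varepsilon}w_t,\qquad b_t^\varepsilon:=e^{-\varepsilon/2}x_t-e^{\varepsilon/2}z_t.$$

Let $\Phi^\varepsilon_\beta(\alpha,\theta)$ be the value of the program in which the right-hand sides of (5) are replaced by $e^{-(t-1)\varepsilon}e_t$ and $e^{-(t-1/2)\varepsilon}\beta_t$. The vector $w^\varepsilon$ is feasible for this program when $\beta=b^\varepsilon$. Since it has the same support as $w$, it is the selected solution. Thus $(\alpha,\theta,b^\varepsilon)$ determines $w$, and the mapping

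$$\pi_\varepsilon:\mathcal S\to\mathbb R^{2+m},\qquad(\alpha,w,\theta)\mapsto(\alpha,\theta,b^\varepsilon),\qquad m:=n_1+\dots+n_T,$$

is one-to-one. It is affine on each piece. Discard the pieces of dimension less than $2+m$ and the endpoints of the intervals $\Theta_J$, whose images are null sets. Each remaining piece is mapped onto an open set.

On such a piece, let $j_\varepsilon$ be the absolute Jacobian of $\pi_\varepsilon\circ\pi_0^{-1}$. The directions that leave $\alpha$ and $\theta$ fixed form the direct sum of the spaces

$$\mathcal L_t=\{d_t\mid E_td_t=0,\ \operatorname{supp}d_t\subset J\}.$$

On this sum, $b^\varepsilon$ is obtained by multiplying $\mathcal L_t$ by $e^{-(t-1)\varepsilon}$, applying $b^0$, and multiplying block $t$ of the result by $e^{(t-1/2)\varepsilon}$. Hence $j_\varepsilon=e^{k\varepsilon}$ for a number $k$ depending only on $J$. In particular $j_\varepsilon j_{-\varepsilon}=1$.

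Let $p$ be the Gaussian density of $b$. Let $\nu$ be the pullback of Lebesgue measure by $\pi_0$, and let $\mu_\varepsilon$ be the pullback of $d\alpha\,d\theta\,p(\beta)\,d\beta$ by $\pi_\varepsilon$. Then $d\mu_\varepsilon=p(b^\varepsilon)j_\varepsilon\,d\nu$. From the identity

$$|b_t^\varepsilon|^2+|b_t^{-\varepsilon}|^2=2|b_t^0|^2+2(\cosh\varepsilon-1)\big(|x_t|^2+|z_t|^2\big)$$

we obtain

$$\frac{d\mu_0}{d\nu}=e^{(\cosh\varepsilon-1)TN/\sigma^2}\Big(\frac{d\mu_\varepsilon}{d\nu}\,\frac{d\mu_{-\varepsilon}}{d\nu}\Big)^{1/2}.\tag{6}$$

*Step 3: an area bound.* Fix $\beta$. The pairs $(\alpha,\theta)$ for which $(\alpha,\theta,\beta)$ lies in the $\pi_\varepsilon$-image of piece $J$ form an open rectangle. On it, $w^\varepsilon$ is affine in $\alpha$. Its derivative $\dot w$ is the unique vector supported in $J$ with $H\dot w=(de_1/d\alpha,0,\dots,0)$, and so does not depend on $\varepsilon$ or $\beta$. On the rectangle we therefore have

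$$\partial_\alpha\Phi^\varepsilon_\beta=a(\theta)\cdot\dot w,\qquad\partial_\theta\Phi^\varepsilon_\beta=e^{-\varepsilon T}a'\cdot w,\qquad\partial_\alpha\partial_\theta\Phi^\varepsilon_\beta=a'\cdot\dot w=:B_J.\tag{7}$$

The gradient mapping of $\Phi^\varepsilon_\beta$ is affine there, with Jacobian $-B_J^2$.

This mapping is one-to-one on the union of the rectangles having $B_J\ne0$. Indeed, the program is always feasible, so $\Phi^\varepsilon_\beta$ is a finite convex-concave function on $\mathbb R\times\Theta$, where $\Theta$ is the interval of dual feasibility. Two points with the same gradient are saddle points of $\Phi^\varepsilon_\beta$ minus a linear function. All points of the segment between them are then saddle points too. If the two points were distinct, this would contradict the injectivity of the gradient on a single rectangle with $B_J\neq0$.

Let $\mathcal G\subset\mathcal S$ be the set where $(\alpha,\theta)\in\operatorname{int}Q$ and $b^0\in\Omega$. The hypotheses, together with (7) for $\varepsilon=0$, give

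$$N\le S^2,\qquad a(\theta)\cdot\dot w\in I_1,\qquad a'\cdot w\in I_2\qquad\text{on }\mathcal G.$$

By (7), the gradient of $\Phi^\varepsilon_\beta$ maps the $\beta$-section of $\pi_\varepsilon(\mathcal G)$ into $I_1\times e^{-\varepsilon T}I_2$. We compare areas and then integrate in $\beta$. With $B$ denoting the function equal to $B_J$ on piece $J$, the result is

$$\int_{\mathcal G}B^2\,d\mu_\varepsilon\le e^{-\varepsilon T}|I_1|\,|I_2|.\tag{8}$$

*Step 4: the polyhedral estimate.* Since $\pi_{-\varepsilon}$ is one-to-one, $\mu_{-\varepsilon}(\mathcal G)\le1$. By (6), (8) and the Cauchy–Schwarz inequality,

$$\int_{\mathcal G}|B|\,d\mu_0\le\sqrt{|I_1|\,|I_2|}\;\exp\big[(\cosh\varepsilon-1)TS^2/\sigma^2-\tfrac12\varepsilon T\big].\tag{9}$$

For almost every $b\in\Omega$, the finitely many rectangles belonging to $\varepsilon=0$ and $\beta=b$ cover $Q$ up to a null set. Their edges generate a grid. The function $\Phi_b$ is separately continuous, so it is affine in each variable on every closed cell. Summing over the cells shows that the interaction equals $\iint_QB\,d\alpha\,d\theta$. The left side of (4) is thus at most the left side of (9), and the best choice of $\varepsilon$ gives (4).

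*Step 5: general convex costs.* Choose finite polyhedral convex functions increasing pointwise to $f_t$, $g_0$ and $g_1$. Fix $b\in\Omega$. Let $F^k(\alpha,\theta,z)$ be the objective of the $k$th approximate problem and $\Phi^k_b$ its value. By (b), $\Phi_b$ is continuous on the unit square.

Let $S'>S$. We claim that, for all large $k$ and all $(\alpha,\theta)$ in the square,

$$F^k(\alpha,\theta,z)\le\Phi_b(\alpha,\theta)\quad\text{implies}\quad N<S'^2.$$

Otherwise there are violating points for infinitely many $k$. Join each of them to an optimal solution of the original problem with the same parameters. By convexity and (a), we obtain violating points with $N=S'^2$. These have a cluster point, at which $F^j\le\Phi_b$ for every $j$. The cluster point is then optimal for the original problem, contrary to (a).

The approximate problems therefore eventually satisfy (a) with $S'$. Taking cluster points of their solutions shows that $\Phi^k_b\to\Phi_b$ pointwise. For finite convex-concave functions, pointwise convergence is uniform on compact subsets of the open square [16, Thm. 35.4].

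Let $Q=[\eta,1-\eta]^2$. The difference quotients of $\Phi_b^k$ on $Q$, in either variable, lie between those over $[\eta/2,\eta]$ and $[1-\eta,1-\eta/2]$. They eventually belong to any compact intervals $I_1',I_2'$ that contain $I_1,I_2$ in their interiors.

The set of $b$ for which the $k$th problem satisfies (a) and (b) on $Q$ with $S',I_1',I_2'$ is semialgebraic, hence Borel. Each $b\in\Omega$ belongs to it for all large $k$. Step 4 and Fatou's lemma give the estimate for $\Phi_b$ on $Q$ with the enlarged constants. Now shrink these to $S,I_1,I_2$, let $\eta\downarrow0$, and apply Fatou's lemma once more. □

Neither the state dimensions nor the costs enter the exponent in (4). The worst case already occurs for a scalar state that cannot be controlled.

**THEOREM 2.** *For no values of $S$ and $\sigma$ can $\kappa(S^2/\sigma^2)$ in Theorem 1 be replaced by a larger constant, even for linear programs with all $n_t=1$.*

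**Proof.** Take $0<S_0<S$ and $\eta=(S-S_0)/2$. Let $f_1$ be the indicator of $z_1=\eta\alpha$, and let $f_t$ for $t>1$ be the indicator of $z_t=x_{t-1}$. Put $g_0=0$ and $g_1(x)=x$. In terms of $\xi_t=b_1+\dots+b_t$ and $\xi_0=0$, we have $\Phi_b=\theta(\eta\alpha+\xi_T)$ and $\langle\Phi_b\rangle=\eta$. Define $\Omega$ by

$$\frac1{2T}\sum\nolimits_{t=1}^T(\xi_t^2+\xi_{t-1}^2)\le(S_0+\eta)^2.$$

The hypotheses hold with $I_1=[0,\eta]$ and $I_2=[-S\sqrt{2T},S\sqrt{2T}]$.

Let $\sinh\varepsilon=\sigma^2/(2S_0^2)$. Let $\mathbb P'$ be the law under which the variables $e^{\varepsilon/2}\xi_t-e^{-\varepsilon/2}\xi_{t-1}$ are independent and $N(0,\sigma^2)$. Under $\mathbb P'$ the sequence $\xi_t$ is a stable autoregression with limiting variance $S_0^2$. Hence $T^{-1}\sum\xi_t^2\to S_0^2$ in probability, and $\mathbb P'(\Omega)\to1$. Moreover

$$\frac1T\log\frac{d\mathbb P'}{d\mathbb P}=\frac\varepsilon2-\frac1{2\sigma^2T}\sum_{t=1}^T\big[(e^\varepsilon-1)\xi_t^2+(e^{-\varepsilon}-1)\xi_{t-1}^2\big]\longrightarrow\kappa(S_0^2/\sigma^2)$$

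in $\mathbb P'$-probability. It follows that $\mathbb P(\Omega)\ge\exp[-\kappa(S_0^2/\sigma^2)T-o(T)]$. Since $S_0$ can be arbitrarily near $S$, the assertion follows. □

## 4. Forecast Horizons and Decomposition in Time.

Assume (A) from now on. For $s<t$, let $K_{st}(z,z')$ be the minimum of

$$\sum\nolimits_{k=s+1}^t\varphi_k(z_{k-1}+b_{k-1},z_k)+\sum\nolimits_{k=s+1}^{t-1}\psi_k(z_k)$$

subject to $z_s=z$ and $z_t=z'$. This function is finite, convex and $M$-Lipschitz in each argument. Its departure from separability is

$$\Delta_{st}:=\max_{z,z'\in\mathbb B}\big|K_{st}(z,z')-K_{st}(z,0)-K_{st}(0,z')+K_{st}(0,0)\big|.\tag{10}$$

We also put

$$L:=27\Big(\frac{R^2}{\sigma^2}+n\Big),\qquad D(\ell):=20MR\exp\Big(-\frac{\ell-1}{(2n+1)L}\Big).$$

**THEOREM 3.** *Assume (A). For $\chi_0,\chi_1,\chi_0',\chi_1'\in\mathcal C$, let*

$$m_{ij}:=\min_{z,z'}\{\chi_i(z)+K_{st}(z,z')+\chi_j'(z')\}.$$

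*Then*

$$\mathbb E\,|m_{11}-m_{10}-m_{01}+m_{00}|\le8MR\,e^{-(t-s-1)/L}.\tag{11}$$

*Furthermore $\mathbb E\,\Delta_{st}\le D(t-s)$.*

**Proof.** The two functions $\min_{z'}\{K_{st}(\cdot,z')+\chi'_j(z')\}$ are $M$-Lipschitz, so their difference varies by at most $4MR$ on $\mathbb B$. The absolute value in (11) is therefore always at most $4MR$, and we may suppose that $\ell:=t-s-1\ge1$.

Condition on $b_{t-1}$. We apply Theorem 1 with horizon $\ell$ to the planned states $z_s,\dots,z_{t-2}$. The first stage function is

$$f(\alpha,z):=\sup_y\{y\cdot z-(1-\alpha)\chi_0^*(y)-\alpha\chi_1^*(y)\}\quad\text{for }0\le\alpha\le1,$$

and $+\infty$ for other $\alpha$. It is closed and jointly convex, with $f(i,\cdot)=\chi_i$. The conjugates $\chi_i^*$ are finite and $R$-Lipschitz, so $f(\alpha,\cdot)\in\mathcal C$ for $0\le\alpha\le1$. The remaining stage functions are $f_{s+1},\dots,f_{t-2}$, and the terminal functions are

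$$g_j(x):=\min_z\{f_{t-1}(x,z)+G_j(z+b_{t-1})\},\qquad G_j(x):=\min_{z'}\{\varphi_t(x,z')+\chi'_j(z')\}.$$

Then $\Phi_b(i,j)=m_{ij}$.

The values of $g_1-g_0$ lie in the range $I_2$ of $G_1-G_0$ on $\mathbb B+b_{t-1}$. This interval has length at most $4MR$ and contains the difference quotients in $\theta$. Next, $\Phi_b(\alpha,\theta)=\min_z\{f(\alpha,z)+W_\theta(z)\}$ for a convex $M$-Lipschitz function $W_\theta$. Fenchel duality gives

$$\Phi_b(\alpha,\theta)=\max_{|y|\le M}\{-W_\theta^*(-y)-(1-\alpha)\chi_0^*(y)-\alpha\chi_1^*(y)\}.$$

The quotients in $\alpha$ thus lie in the range $I_1$ of $\chi_0^*-\chi_1^*$ on $|y|\le M$, and $|I_1|\le4MR$.

Let $\Omega$ be the event $\sum_{k=s}^{t-2}|b_k|^2\le4n\sigma^2\ell$. Chernoff's bound gives $\mathbb P(\Omega^c)\le(4e^{-3})^{n\ell/2}\le e^{-\ell/L}$. On $\Omega$, every feasible trajectory satisfies

$$N\le\tfrac12\big[(R+2\sigma\sqrt n)^2+R^2\big]\le3(R^2+n\sigma^2)=:S^2,$$

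and $\kappa(S^2/\sigma^2)\ge1/L$. Each of $\Omega$ and $\Omega^c$ therefore contributes at most $4MRe^{-\ell/L}$. This proves (11).

Taking indicators of points in (11) bounds the mean of the absolute value in (10) for each fixed pair $(z,z')$. That expression is $2M$-Lipschitz in each argument. For $\eta\le1$, the ball has an $\eta R$-net of at most $(3/\eta)^n$ points, so

$$\mathbb E\,\Delta_{st}\le4MR\eta+8MR(3/\eta)^{2n}e^{-\ell/L}.$$

This also holds for $\eta>1$, since $\Delta_{st}\le2MR$. Take $\eta=3\exp[-\ell/((2n+1)L)]$. □

Two procedures can now be justified. In the *rolling horizon* procedure with lookahead $\ell\geq1$, one chooses $\hat z_0,\dots,\hat z_T$ in turn. Given $\hat z_{s-1}$, one minimizes the cost of stages $s,\dots,\min\{s+\ell,T\}$ and keeps the first planned state.

In *two-round decomposition*, one fixes times $0=t_0<\dots<t_m=T$ with gaps between $\ell$ and $2\ell$, and writes $K_j=K_{t_{j-1}t_j}$. The first round computes, independently for each $j$,

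$$\hat z_{t_j}\in\operatorname*{argmin}_z\{K_j(0,z)+\psi_{t_j}(z)+K_{j+1}(z,0)\},$$

with the terms $K_0$ and $K_{m+1}$ omitted. Each of these is a problem of the original type spanning at most $4\ell$ stages. The second round fills in each gap optimally, with its endpoints held fixed.

**THEOREM 4.** *Assume (A). However ties are broken, the expected loss $\mathbb E[F(\hat z)-\min F]$ is at most $4TD(\ell)$ for the rolling horizon procedure and at most $2(T/\ell)D(\ell)$ for two-round decomposition.*

**Proof.** Let $W_s(z)$ be the least cost of the stages after $s$ when $z_s=z$, and let $\hat W_s$ be its truncated version. They coincide if $s+\ell\ge T$. Otherwise both have the form $\min_{z'}\{K_{s,s+\ell}(z,z')+\chi(z')\}$ with $\chi\in\mathcal C$. By (10), each is within $\Delta_{s,s+\ell}$ of $K_{s,s+\ell}(z,0)$ plus a constant on $\mathbb B$. Hence $W_s-\hat W_s$ varies there by at most $4\Delta_{s,s+\ell}$. The choice $\hat z_s$ attains the minimum in the dynamic programming equation at stage $s$ to within that amount. These errors add up to $F(\hat z)-\min F$.

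For the second procedure, minimization over the interiors of the gaps reduces $F$ to

$$\sum\nolimits_j\psi_{t_j}(z_{t_j})+\sum\nolimits_jK_j(z_{t_{j-1}},z_{t_j}).$$

By (10), this differs by at most $\sum_j\Delta_{t_{j-1}t_j}$ from a separable function that the first round minimizes exactly. The loss is at most twice that sum. In both cases Theorem 3 completes the proof. □

An expected total loss of at most $\delta$ is thus achieved by any lookahead $\ell\ge1$ with

$$\ell\ge1+(2n+1)L\log(80MRT/\delta).$$

For fixed $n$ and $R/\sigma$, the perturbed problem reduces to two rounds of independent subproblems of logarithmic length, to which any solver may be applied. By comparison, the nearly linear time algorithm of Dong, Lee and Ye [17] for linear programs of small treewidth needs no perturbation, but follows a central path through a number of successive steps that grows like $\sqrt T$.

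## 5. Nonanticipative Decisions.

Suppose now that $z_t$ must be chosen after $b_{t-1}$ is observed but before $b_t$ is. The functions $f_t$ may also depend on the current node of a finite scenario tree, independent of the $b_t$, with (A) holding at every node. The tree may have any size and any dependence between stages. We suppress the node in the notation.

Let $g$ be a convex $M$-Lipschitz cost on $z_T$, which may depend on the final node. The dynamic programming equations are

$$W_T=g,\qquad G_t(x)=\min_z\{f_t(x,z)+W_t(z)\},\qquad W_{t-1}(z)=\mathbb E\,G_t(z+b_{t-1}).\tag{12}$$

The expectation is over $b_{t-1}$ and the successor node. The proof of Theorem 1 does not carry over, because deforming the noise would alter these expectations. We instead compare two trajectories. Write $\operatorname{osc}h=\max_{\mathbb B}h-\min_{\mathbb B}h$.

**THEOREM 5.** *Assume (A). Let $W^0_t$ and $W^1_t$ be generated by (12) from convex $M$-Lipschitz terminal functions $g_0$ and $g_1$. Then, at every node of every stage $s$, and in every dimension $n$,*

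$$\operatorname{osc}\,(W^1_s-W^0_s)\le5MR\Big(1+\frac{\sigma^2}{2R^2}\Big)^{-(T-s)/8}.\tag{13}$$

**Proof.** It suffices to treat $s=0<T$. Fix $\mu>0$ and $\theta\in[0,1]$, and let $W_t,G_t$ be generated by

$$g=(1-\theta)g_0+\theta g_1+\tfrac12\mu|\cdot|^2.$$

All the $G_t$, and the $W_t$ with $t<T$, are convex and $M$-Lipschitz. Let $\zeta_t(x)$ be the minimizer of least norm in (12), a Borel function of $x$. Define

$$h_T=g_1-g_0,\qquad h_{t-1}(z)=\mathbb E\,h_t\big(\zeta_t(z+b_{t-1})\big).$$

By backward induction, the value function for another parameter $\theta'$ is at most $W_t+(\theta'-\theta)h_t$. Thus $h_0(z)$ is a supergradient of the concave function $\theta\mapsto W_0(z)$. Its integral over $[0,1]$ is the increment of that function.

For a finite convex function $W$, set

$$\omega[W](z,z'):=\lim_{\eta\downarrow0}\frac{W(z)+W(z')-W(z+\eta(z'-z))-W(z'+\eta(z-z'))}{\eta}\ \ge0.$$

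This equals $(z-z')\cdot(\nabla W(z)-\nabla W(z'))$ when the gradients exist. If the points $(x,\zeta_t(x))$ and $(x',\zeta_t(x'))$ are each moved a fraction $\eta$ toward the other, the sum of their $f_t$-values does not increase. Using the moved points as competitors in (12), we get

$$\omega[W_t]\big(\zeta_t(x),\zeta_t(x')\big)\le\omega[G_t](x,x').\tag{14}$$

We next show that the noise contracts the cube root of $\omega$. Let $z,z'\in\mathbb B$ with $z-z'=d\,v$, where $|v|=1$ and $0<d\le2R$. Run a Brownian motion with covariance $\sigma^2I$ per unit time from $z$. From $z'$ run its mirror image in the hyperplane bisecting the two points, until the motions meet, and let them coincide thereafter. Their positions $X,X'$ at time $1$ have the laws of $z+b_{t-1}$ and $z'+b_{t-1}$. Their difference at time $\tau$ is $d_\tau v$, where $d_\tau$ is a Brownian motion of variance $4\sigma^2$ per unit time, started at $d$ and absorbed at $0$.

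For $r\ge0$ and $\tau<1$, put $u(r,\tau)=rq^{-1/4}$ with $q=r^2+2\sigma^2(1-\tau)$. Then

$$u_\tau=\tfrac12\sigma^2rq^{-5/4},\qquad u_{rr}=rq^{-5/4}\Big(\frac{5r^2}{4q}-\frac32\Big)\le-\tfrac14rq^{-5/4}.$$

Hence $u_\tau+2\sigma^2u_{rr}\le0$, and $u(d_\tau,\tau)$ is a nonnegative supermartingale. Letting $\tau\uparrow1$ gives

$$\mathbb E\sqrt{d_1}\le\sqrt d\,(1+2\sigma^2/d^2)^{-1/4}.\tag{15}$$

Almost surely $G_t$ is differentiable at both $X$ and $X'$. Let $Y=v\cdot(\nabla G_t(X)-\nabla G_t(X'))$, with the same successor node used at both points. Then $Y\ge0$ and $\omega[G_t](X,X')=d_1Y$. Differentiation under the expectation in (12) shows that $\mathbb EY=\omega[W_{t-1}](z,z')/d$. Hölder's inequality and (15) now yield

$$\mathbb E\,\omega[G_t](X,X')^{1/3}\le\big(\mathbb E\sqrt{d_1}\big)^{2/3}(\mathbb EY)^{1/3}\le\lambda\,\omega[W_{t-1}](z,z')^{1/3},\tag{16}$$

where $\lambda:=(1+\sigma^2/2R^2)^{-1/6}$.

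We claim that, for $z,z'\in\mathbb B$,

$$|h_t(z)-h_t(z')|\le2M(2R/\mu)^{1/3}\,\lambda^{T-t}\,\omega[W_t](z,z')^{1/3}.\tag{17}$$

For $t=T$ this holds because $h_T$ is $2M$-Lipschitz and $\omega[W_T](z,z')\ge\mu|z-z'|^2$. For the passage from $t$ to $t-1$, note that

$$|h_{t-1}(z)-h_{t-1}(z')|\le\mathbb E\,|h_t(\zeta_t(X))-h_t(\zeta_t(X'))|,$$

and apply (17), (14) and (16) in turn.

Since $\omega[W_0]\le4MR$ on $\mathbb B\times\mathbb B$, (17) gives $|h_0(z)-h_0(z')|\le4M(MR^2/\mu)^{1/3}\lambda^T$. Integrate this in $\theta$. The quadratic term raises each value function by an amount between $0$ and $\mu R^2/2$, so

$$\operatorname{osc}\,(W_0^1-W_0^0)\le4M(MR^2/\mu)^{1/3}\lambda^T+\mu R^2.$$

The choice $\mu=(M/R)\lambda^{3T/4}$ gives (13). □

Take for $g_0$ and $g_1$ the zero function and the true value function $\ell$ stages ahead. As in Theorem 4, the stochastic rolling horizon policy then loses at most $5MR(1+\sigma^2/2R^2)^{-\ell/8}$ per stage in expectation. When all the $f_t$ equal one fixed function, (13) also shows that undiscounted value iteration, started from a convex $M$-Lipschitz function, converges on $\mathbb B$ modulo constants at this geometric rate.

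**THEOREM 6.** *In example (2), with $t-s=T$ in (11) and $s=0$ in (13), the end conditions can be chosen so that both left sides are at least*

$$\tfrac12MR\,\exp(-\pi^2\sigma^2T/2R^2).$$

*The order $\sigma^2/R^2$ of the exponent is therefore optimal in (11) when $n\sigma^2\le R^2$, and in (13) when $\sigma\le R$.*

**Proof.** Use the initial states $0$ and $R/2$ and the terminal costs $0$ and $Mz$. All value functions are $M$-Lipschitz. Under either information pattern it is therefore optimal to let $z_t$ be the projection of $z_{t-1}+b_{t-1}$ on $[-R,R]$. The change of terminal cost adds $Mz_T$ to the cost of each trajectory.

Projection preserves the order of the two trajectories, and their distance remains $R/2$ as long as the partial sums of the $b_t$ stay in $[-R/2,R/2]$. Embed these sums in a Brownian motion $\xi_\tau$, and stop the martingale $\exp(\pi^2\sigma^2\tau/2R^2)\cos(\pi\xi_\tau/R)$ on exit from the interval. This shows that the probability of no exit by time $T$ is at least $\exp(-\pi^2\sigma^2T/2R^2)$. The example extends to any $n$ by adding coordinates that $\varphi_t$ ignores and $\psi_t$ fixes at $0$. □

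## 6. Optimal States and Strictly Quadratic Regularization.

We return to the deterministic problem (1). The estimates so far concern values, since optimal states need not be unique. To obtain estimates for the states, add to each $\psi_t$ a term $c_t\cdot z$, where the $c_t$ are $N(0,\sigma_c^2I)$ with $\sigma_c>0$, independent of each other and of the $b_t$. Assumption (A) is preserved, so the results of §4 hold conditionally on $c$. The optimal value is concave in $c$, and every optimal solution is a supergradient. The solution $\bar z$ is thus almost surely unique.

The next proof combines Theorem 3 with an isolation argument of the kind familiar in discrete optimization [18]. We write $|\cdot|_1$ for the $\ell_1$ norm.

**THEOREM 7.** *Assume (A), with costs perturbed as just described, and let $\ell\ge1$ be an integer.*

*(a) Replace $\varphi_k,\psi_k$ for $k>t+\ell$ by any other fixed functions satisfying (A), keeping the same perturbations. The new solution $\bar z'$ satisfies*

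$$\mathbb E\,|\bar z_t-\bar z'_t|_1\le12nR\sqrt{M/\sigma_c}\;e^{-(\ell-1)/2L}.$$

*(b) For $\delta>0$, let $\mathcal Z_\delta$ be the set of all $z$ with $F(z)\le\min F+\delta(T+1)$. Then*

$$\mathbb E\sup_{z\in\mathcal Z_\delta}\frac1{T+1}\sum_{t=0}^T|z_t-\bar z_t|_1\le4n\sqrt{R\big(\ell\delta+4D(\ell)\big)/\sigma_c}.\tag{18}$$

**Proof.** Fix a stage $t$, a coordinate $j$, and $\eta>0$. Let $\Gamma(r)$ be the optimal value when $c_{tj}$ is replaced by $r$. This function is concave, with derivative in $[-R,R]$, and $\Gamma'(c_{tj})=\bar z_{tj}$ almost surely. Put

$$Y_{tj}:=\Gamma'(c_{tj}-\eta)-\Gamma'(c_{tj}+\eta)\ge0.$$

The Lebesgue integral of $Y_{tj}$ over $c_{tj}$ is at most $4R\eta$. The Gaussian density is at most $1/(2\sigma_c)$, so $\mathbb EY_{tj}\le2R\eta/\sigma_c$. Both difference quotients of $\Gamma$ at $c_{tj}$ with step $\eta$ lie within $Y_{tj}$ of $\bar z_{tj}$.

For (a), we may suppose $t+\ell<T$ and apply (11) on $[t,t+\ell]$. Let $\chi_0(z)$ be the least cost through stage $t$ given $z_t=z$, and let $\chi_1(z)=\chi_0(z)+\eta z_j$. Let $\chi_0',\chi_1'$ be the perturbed $\psi_{t+\ell}$ plus the least subsequent cost in the two problems. Given $c$, these four functions are independent of $b_t,\dots,b_{t+\ell-1}$. Inequality (11) then compares the forward difference quotients of the two problems, and we obtain

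$$\mathbb E\,|\bar z_{tj}-\bar z'_{tj}|\le4R\eta/\sigma_c+8MR\,e^{-(\ell-1)/L}/\eta.$$

Minimize in $\eta$ and sum over $j$.

For (b), let $H_t(v)=\min\{F(z)\mid z_t=v\}-\min F$. From $\Gamma(c_{tj}\pm\eta)\le\Gamma(c_{tj})+H_t(v)\pm\eta v_j$ we get

$$|v_j-\bar z_{tj}|\le H_t(v)/\eta+Y_{tj}.\tag{19}$$

For $z\in\mathcal Z_\delta$, let $r_t$ be the decrease in $F$ obtained by reoptimizing the states $z_k$ with $|k-t|<\ell$. For indices $t$ in one residue class modulo $2\ell$, these reoptimizations affect disjoint terms of $F$. Hence $\sum_tr_t\le2\ell\delta(T+1)$.

Consider the value of the same reoptimization under the extra constraint $z_t=v$. As a function of $v$, it exceeds its minimum by at most $r_t$ at the given point $z_t$. By the argument of Theorem 4, its difference from $H_t$ varies by at most $4\Delta_{t-\ell,t}+4\Delta_{t,t+\ell}$ on $\operatorname{dom}\psi_t$. Here a term is omitted if its interval leaves $[0,T]$. Therefore

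$$H_t(z_t)\le r_t+4\Delta_{t-\ell,t}+4\Delta_{t,t+\ell}.$$

By (19) and Theorem 3, the left side of (18) is at most $n[(2\ell\delta+8D(\ell))/\eta+2R\eta/\sigma_c]$. Minimizing in $\eta$ gives (18). □

If $\ell$ is the least positive integer with $D(\ell)\le\delta$, the right side of (18) is $O(\sqrt{\delta\log(1/\delta)})$ as $\delta\downarrow0$. The constant depends on $n,M,R,\sigma,\sigma_c$ but not on $T$. Apart from the logarithm, this is the dependence on $\delta$ that uniform strong convexity would give.

For instance, apply the regularization scheme of [1] in its primal mode to the planned states. Starting from $z^0\in\mathbb B^{T+1}$ and a fixed $\gamma>0$, let

$$z^\nu=\operatorname*{argmin}_z\Big\{F(z)+\tfrac12\gamma\sum\nolimits_t|z_t-z_t^{\nu-1}|^2\Big\}.$$

Güler's estimate [19] states that $F(z^\nu)-\min F\le\gamma|z^0-\bar z|^2/2\nu$. Thus $z^\nu\in\mathcal Z_\delta$ with $\delta=2\gamma R^2/\nu$. By (18), the expected error per stage is $O(\sqrt{(\log\nu)/\nu})$, uniformly in the horizon.

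Some limits of these results should be noted. Noise is required in every state coordinate, since an unperturbed coordinate could carry example (2). We do not know whether the factor $2n+1$ in $D(\ell)$ is needed. The arguments also do not cover information patterns between the two treated here, such as one in which each $b_t$ becomes known a fixed number of stages in advance.

## REFERENCES

1. R. T. ROCKAFELLAR, *Large-scale extended linear-quadratic programming and multistage optimization*, in: *Advances in Numerical Partial Differential Equations and Optimization*, SIAM, Philadelphia, 1991, pp. 247–261.

2. R. T. ROCKAFELLAR and R. J-B WETS, *Generalized linear-quadratic problems of deterministic and stochastic optimal control in discrete time*, SIAM J. Control Opt., 28 (1990), pp. 810–822.

3. E. TRÉLAT and E. ZUAZUA, *Turnpike in optimal control and beyond: a survey*, arXiv:2503.20342.

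4. S. NA and M. ANITESCU, *Exponential decay in the sensitivity analysis of nonlinear dynamic programming*, SIAM J. Optimization, 30 (2020), pp. 1527–1554.

5. S. SHIN, M. ANITESCU and V. M. ZAVALA, *Exponential decay of sensitivity in graph-structured nonlinear programs*, SIAM J. Optimization, 32 (2022), pp. 1156–1183.

6. Y. LIN, Y. HU, G. QU, T. LI and A. WIERMAN, *Bounded-regret MPC via perturbation analysis: prediction error, constraints, and nonlinearity*, arXiv:2210.12312.

7. O. HERNÁNDEZ-LERMA and J. B. LASSERRE, *Error bounds for rolling horizon policies in discrete-time Markov control processes*, IEEE Trans. Automatic Control, 35 (1990), pp. 1118–1124.

8. G. CONFORTI, *Coupling by reflection for controlled diffusion processes: turnpike property and large time behavior of Hamilton–Jacobi–Bellman equations*, Ann. Appl. Probab., 33 (2023).

9. W. E, K. KHANIN, A. MAZEL and Ya. SINAI, *Invariant measures for Burgers equation with stochastic forcing*, Ann. of Math., 151 (2000), pp. 877–960.

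10. R. ITURRIAGA, K. KHANIN and K. ZHANG, *Exponential convergence of solutions for random Hamilton–Jacobi equations*, arXiv:1703.10218.

11. D. A. SPIELMAN and S.-H. TENG, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

12. C.-E. PFISTER, *On the symmetry of the Gibbs states in two dimensional lattice systems*, Comm. Math. Phys., 79 (1981), pp. 181–188.

13. J. SCHENKER, *Eigenvector localization for random band matrices with power law band width*, Comm. Math. Phys., 290 (2009), pp. 1065–1097.

14. R. T. ROCKAFELLAR, *Saddle points of Hamiltonian systems in convex problems of Lagrange*, J. Optimization Theory Appl., 12 (1973), pp. 367–390.

15. T. LINDVALL and L. C. G. ROGERS, *Coupling of multidimensional diffusions by reflection*, Ann. Probab., 14 (1986), pp. 860–872.

16. R. T. ROCKAFELLAR, *Convex Analysis*, Princeton Univ. Press, Princeton, NJ, 1970.

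17. S. DONG, Y. T. LEE and G. YE, *A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path*, arXiv:2011.05365.

18. R. BEIER and B. VÖCKING, *Typical properties of winners and losers in discrete optimization*, SIAM J. Computing, 35 (2006), pp. 855–881.

19. O. GÜLER, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Opt., 29 (1991), pp. 403–419.
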